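# Unobserved Neighborhoods in Random Graph Models with Local Dependence: Exact Posterior Entropy and Sharp Recovery Thresholds

Claude

*Autonomous unpublished manuscript*

**Summary.** Random graph models with local dependence confine dependence to small neighborhoods of nodes, which are seldom observed. We determine how much one network reveals about them. We assume neighborhoods of at most $m$ nodes, arbitrary label-invariant distributions within neighborhoods, a common edge probability $p$ between neighborhoods, and known parameters. When $p=\lambda/n$, the posterior entropy per node of the set of within-neighborhood edges converges. Its limit is the maximum of an explicit functional over the fixed points of an explicit recursion. When $m\ge3$ and $p$ is of order $n^{-2/m}$, the same holds for the set of complete neighborhoods of size $m$. In both regimes the formula identifies the threshold for recovery with a vanishing fraction of errors. In particular, it characterises the sharp threshold for recovering a planted $K_m$-factor for every $m\ge 3$, and we show that this transition is discontinuous. The results follow from a general formula for sparse random graphs with hidden colors, which needs none of the convexity assumptions of the interpolation method.

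*Keywords:* local dependence, latent neighborhoods, planted factors, Bethe entropy, spatial coupling, phase transition

## 1. Introduction

Schweinberger and Handcock (2015) proposed to split the nodes of a network into small neighborhoods, with arbitrary dependence inside each neighborhood and none between them. Neighborhoods are rarely recorded. They are inferred from the network, through a posterior distribution or a preliminary clustering (Babkin et al., 2020). Both approaches raise the same question: how much does a single network reveal about its neighborhoods?

Existing theory for these models does not settle the question for finite neighborhoods, the case that motivated them. Schweinberger and Stewart (2020) and Stewart (2024) estimate parameters given the neighborhoods. Schweinberger (2020) recovers the neighborhoods under conditions that require them to grow. If they stay bounded, chance edges between neighborhoods imitate the structure within them, and the posterior may spread over exponentially many explanations of the data.

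We compute the exponential rate at which it spreads in two regimes. In the first, each node has a bounded expected number of between-neighborhood edges, as in the simulations of Schweinberger and Handcock (2015). In the second, each node lies in a bounded expected number of chance cliques as large as the largest neighborhoods. Neither regime requires weak dependence within neighborhoods or the absence of phase transitions.

Formulas of this kind are usually proved by an interpolation that requires a convexity condition. The condition fails for the constraint that two nodes belong together. We replace it by two arguments. A symmetry argument shows that many copies of the model can be joined in a ring without changing the entropy per node. A monotonicity argument shows that the posterior on the ring can be determined locally once a small part of the ring receives suitable side information.

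Section 2 introduces the models, Section 3 states the results, and Appendix A contains the proofs.

**Other, related work.** Complete neighborhoods of size two form a planted matching, whose recovery was studied by Moharrami et al. (2021) and whose threshold was established by Ding et al. (2023). Gaudio et al. (2025) treat planted regular spanning subgraphs. Adomaityte et al. (2022) predicted by the non-rigorous cavity method that recovery of planted matchings in weighted hypergraphs is discontinuous. Lee et al. (2025) treat general planted subgraphs under a density condition that excludes bounded degrees; see also Huleihel (2026). We know of no earlier determination of the threshold for $K_m$-factors with $m\ge3$.

Coja-Oghlan et al. (2018, 2021) proved entropy formulas for sparse models under convexity, and Dominguez and Mourrat (2024) discuss the obstacles without it. Spatial coupling was used as a proof device by Giurgiu et al. (2016) and Barbier et al. (2016). Our Lemma 3 adapts the shift argument of Kumar et al. (2014). Lemma 5 uses pinning (Montanari, 2008), concentration of posterior marginals in the spirit of Barbier and Panchenko (2022), and a blowing-up argument (Marton and Shields, 1994). Coloring edges by isomorphism types follows Bordenave and Caputo (2015).

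## 2. Models

We describe the network model in Section 2.1, an auxiliary model in Section 2.2, and the functional that solves both in Section 2.3. Throughout, $\mathbb H$ denotes Shannon entropy, $\Lambda(x)=x\log x$, and "whp" means with probability tending to one.

### 2.1. Local dependence with finite neighborhoods

*Definition:* **finite neighborhoods.** The $n$ nodes are partitioned into neighborhoods of at most $m$ nodes. The law of the partition is invariant under relabeling, and the number $K_j$ of neighborhoods of size $j$ satisfies $\mathbb E|K_j-a_jn|=O(\sqrt n)$ for constants $a_j$. Given the partition, a neighborhood of size $j$ carries a graph drawn from a label-invariant distribution $\mathbb P_j$ that does not depend on $n$. Each pair of nodes in different neighborhoods is an edge with probability $p$. All these draws are independent, and only the resulting graph $Y$ is observed. □

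The $\mathbb P_j$ may be exponential families with any sufficient statistics, or mixtures of them with neighborhood-specific parameters. We fix $\lambda>0$ and consider two regimes. Each has a target $Z$, a set $\mathcal H(Y)\supseteq Z$ of candidates, and a candidate size $k$.

* **Regime I.** Here $p=\lambda/n$ and $k=2$. The candidates are the edges of $Y$, and $Z$ is the set of within-neighborhood edges.
* **Regime II.** Here $k=m\ge3$ and $n^{m-1}p^{m(m-1)/2}=(m-1)!\,\lambda$. The candidates are the $m$-cliques of $Y$, and $Z$ is the set of neighborhoods that are $m$-cliques. We assume that the limiting fraction of nodes covered by $Z$, namely $\rho=m\,a_m\mathbb P_m(\text{complete graph})$, is positive.

In both regimes a node lies in about $\lambda$ false candidates on average.

### 2.2. Colored pairings

Let $\mathcal C$ be a finite set of colors. Let $\omega$ be a symmetric distribution on $\mathcal C^k$, $k\geq2$, with strictly positive marginal $q$.

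A *unit* is a random pair $(S,\sigma)$. Its *shape* $S$ determines a number $d$ of stubs, and $\sigma\in\mathcal C^d$ colors them. We assume that:

* $d$ has a finite exponential moment and mean $\bar d>0$;
* the number of shapes with $d$ stubs is bounded by a polynomial in $d$;
* the expected number of stubs of color $c$ is $\bar d\,q(c)$.

*Definition:* **colored pairing.** Fix $t\in[0,1)$ and draw $n$ independent units. Create $N=\lfloor t\bar dn/k\rfloor$ *links* in turn. Each link draws $(c_1,\dots,c_k)$ from $\omega$ and takes, for each $j$, a uniformly chosen free stub of color $c_j$. If a color is exhausted, the place stays empty. The data $G_t$ consist of the shapes and the links. The colors $\boldsymbol\sigma$ of all stubs are hidden. □

### 2.3. The Bethe entropy

For vectors indexed by $\mathcal C$ write $y\cdot x=\sum_cq(c)y(c)x(c)$, and let $\mathbf 1$ be the vector of ones. A *message* is a vector $x\ge0$ with $\mathbf 1\cdot x=1$. It represents a posterior distribution of a color divided by the prior $q$. Let $\mathcal M$ be the compact set of laws of messages with mean $\mathbf 1$.

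For $\pi\in\mathcal M$, let $\mathcal P\pi$ be the law of the *mark*

$$y(c)=\frac1{q(c)}\sum_{c_2,\dots,c_k}\omega(c,c_2,\dots,c_k)\prod_{j=2}^kx_j(c_j),\qquad x_2,\dots,x_k\overset{\rm iid}\sim\pi. \tag{1}$$

Mark laws $\nu$ have mean $\mathbf 1$ and live on a fixed compact convex subset of $[0,\infty)^{\mathcal C}$. Given a unit and independent marks $y_1,\dots,y_d\sim\nu$, put

$$R=\mathbb E\Big[\prod_ly_l(\sigma_l)\,\Big|\,S,y\Big],\qquad R_j(c)=\frac1{q(c)}\mathbb E\Big[1_{\sigma_j=c}\prod_{l\ne j}y_l(\sigma_l)\,\Big|\,S,y\Big],\qquad r_j=\mathbf 1\cdot R_j.$$

Define $\mathcal V\nu\in\mathcal M$ and three functionals by

$$\int f\,d\mathcal V\nu=\frac1{\bar d}\,\mathbb E\sum_{j=1}^dr_j\,f(R_j/r_j), \tag{2}$$

$$\psi(\nu)=\mathbb E\Lambda(R),\qquad \langle\nu,\pi\rangle=\iint\Lambda(y\cdot x)\,d\nu\,d\pi,\qquad e(\pi)=\langle\mathcal P\pi,\pi\rangle .$$

Thus $\mathcal P$ and $\mathcal V$ are Bayes' rule at a link and at a unit. Let $\kappa$ be the Kullback–Leibler divergence of $\omega$ from $q^{\otimes k}$. For $t\in[0,1]$ set

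$$T_t\pi=\mathcal V\big(t\mathcal P\pi+(1-t)\delta_{\mathbf 1}\big),$$

$$\mathcal B_t(\pi)=\mathbb H(\sigma\mid S)-\frac{t\bar d\kappa}k+\psi\big(t\mathcal P\pi+(1-t)\delta_{\mathbf 1}\big)-t\bar d\Big(1-\frac1k\Big)e(\pi), \tag{3}$$

$$\Phi(t)=\max\{\mathcal B_t(\pi):\ \pi\in\mathcal M,\ T_t\pi=\pi\}. \tag{4}$$

The maximum exists by Lemma 2. The restriction to fixed points is part of the formula.

## 3. Results

### 3.1. A general formula

**Theorem 1.** For every colored pairing and every $t\in[0,1)$,
$$\lim_{n\to\infty}\frac1n\,\mathbb H(\boldsymbol\sigma\mid G_t)=\Phi(t).$$
The function $\Phi$ is convex and Lipschitz on $[0,1]$. □

The theorem allows hard constraints among colors and any number of fixed points. It places no condition on $\omega$ beyond those of Section 2.2.

### 3.2. Bounded between-neighborhood degrees

Consider Regime I. Call the connected components that remain after deleting all bridges of the within-neighborhood graph its *cores*. A core may be a single node. Let $\gamma$ be the limiting number of cores per node.

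Give a directed bridge $(i,j)$ the color $c$ equal to the isomorphism class of its within-neighborhood component with $(i,j)$ distinguished. Write $\bar c$ for the color of $(j,i)$. Add a color $0=\bar0$ for between-neighborhood edges, and keep only colors of positive limiting frequency.

The unit is a core drawn from the limiting empirical distribution of cores, with its nodes numbered at random. Each node receives one stub for each bridge leaving it, in that bridge's color, and a Poisson$(\lambda)$ number of stubs of color $0$, all in random order. The shape is the numbered core together with the number of stubs at each node. Finally, $\omega(c,\bar c)=q(c)$. Let $h(\lambda)=\gamma\,\Phi(1)$ for this pairing.

**Theorem 2.** In Regime I, for all $\mathbb P_1,\dots,\mathbb P_m$ and all $\lambda>0$, $\ \mathbb H(Z\mid Y)/n\to h(\lambda)$. □

If neighborhoods are connected, then given $Y$ the set $Z$ is equivalent to the partition. In that case $nh(\lambda)$ is, up to $o(n)$, the expected difference between the observed-data and complete-data log likelihoods at the true parameter. The former involves the intractable sum (17) of Schweinberger and Handcock (2015).

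### 3.3. Growing between-neighborhood degrees

Consider Regime II. The unit is a node with a Poisson$(\lambda)$ number of stubs of color $0$ and, with probability $\rho$, one stub of color $1$, in random order. The shape is the number of stubs. Links are monochromatic, and $\omega(1,\dots,1)=q(1)=\rho/(\rho+\lambda)$. Let $h(\lambda)=\Phi(1)$ for this pairing.

**Theorem 3.** In Regime II, for all $\mathbb P_1,\dots,\mathbb P_m$ with $\rho>0$ and all $\lambda>0$, $\ \mathbb H(Z\mid Y)/n\to h(\lambda)$. □

The limit is universal: the within-neighborhood distributions enter only through $\rho$.

### 3.4. Recovery thresholds

In either regime, define $\lambda_c=\inf\{\lambda>0:h(\lambda)>0\}\in[0,\infty]$. We call the model a *planted $K_m$-factor* if $m$ divides $n$ and every neighborhood is an $m$-clique.

**Theorem 4.** In Regimes I and II:

(a) If $\lambda<\lambda_c$, some estimator satisfies $|\hat Z\triangle Z|/n\to0$ in probability.

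(b) If $\lambda>\lambda_c$, every estimator satisfies $\liminf_n\mathbb E|\hat Z\triangle Z|/n>0$.

(c) For the planted $K_m$-factor with $m\ge3$,
$$\mathrm e^{m-1}-\mathrm e\ \le\ \lambda_c\ \le\ \mathrm e^{m-1}.$$
If $\lambda>\lambda_c$, no estimated partition contains five sixths of the true neighborhoods whp. □

Part (c) shows that the transition is discontinuous: the recoverable fraction drops from one to at most five sixths. For the planted $K_m$-factor the functional is short. With $d=1+\text{Poisson}(\lambda)$ and $y(c)=\prod_{j=2}^mx_j(c)$,

$$\mathcal B_1(\pi)=\mathbb E\log d+\mathbb E\Lambda\Big(\frac1d\sum_{j}y_j(1)\prod_{l\ne j}y_l(0)\Big)-\Big(1-\frac1m\Big)\big[\Lambda(1+\lambda)-\Lambda(\lambda)+(1+\lambda)e(\pi)\big].$$

The threshold is the point at which a fixed point with $\mathcal B_1>0$ first appears.

Two cases of Regime I are worth contrasting.

* If all neighborhoods are connected and of size $m$, then $\lambda_c\ge1/m$. For $\lambda<1/m$, almost all nodes lie in trees of neighborhoods. There the between-neighborhood edges are exactly the bridges that cut off a multiple of $m$ nodes.
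* If $\mathbb P_j$ has full support for some $j\geq2$ with $a_j>0$, then $\lambda_c=0$. Isolated edges of both kinds have positive frequency, and automorphisms of $Y$ permute them. Theorem 2 then measures an uncertainty that no method can remove.

## 4. Discussion

For finite neighborhoods, the posterior uncertainty about the neighborhood structure has an exact asymptotic description in both regimes, whatever the dependence within neighborhoods. The impossibility statements remain true when parameters are unknown. Iterating $T_1$ from $\delta_{\mathbf 1}$ gives an increasing sequence of lower bounds on $\Phi(1)$, by the proof of Lemma 2, and hence upper bounds on $\lambda_c$.

Several questions remain open here. We do not treat other sparsity exponents, unbounded neighborhoods, or the point $\lambda=\lambda_c$. The maximum (4) is over a set of distributions, and we have not evaluated it numerically. The estimator in Theorem 4(a) is not claimed to run in polynomial time. Theorem 1 is not specific to small neighborhoods: a sparse stochastic block model gives a colored pairing when each stub is colored by the blocks at its two ends. We do not pursue that application.

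## A. Proofs

### A.1. Order and convexity

Write $\pi\preceq\pi'$ if $\int f\,d\pi\le\int f\,d\pi'$ for all continuous convex $f$, and likewise for mark laws. Two laws are *comparable* if one precedes the other.

Let $\pi^\top$ be the law of the message that reveals the color. Then $\delta_{\mathbf 1}\preceq\pi\preceq\pi^\top$ for all $\pi\in\mathcal M$. Monotone sequences converge weakly, because differences of convex functions are dense among continuous functions. The maps $\mathcal P$, $\mathcal V$, $\psi$ and $\langle\cdot,\cdot\rangle$ are weakly continuous, by dominated convergence over shapes.

**Lemma 1.**

(a) $\mathcal P$ and $\mathcal V$ preserve $\preceq$.

(b) If $\nu\preceq\nu'$ and $\pi\preceq\pi'$, then $\langle\nu'-\nu,\pi\rangle$, $\langle\nu,\pi'-\pi\rangle$ and $\langle\nu'-\nu,\pi'-\pi\rangle$ are non-negative.

(c) For comparable $\nu,\nu'$ and comparable $\pi,\pi'$,
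$$\psi(\nu')-\psi(\nu)\ge\bar d\,\langle\nu'-\nu,\mathcal V\nu\rangle, \tag{5}$$
$$(1-1/k)\,[e(\pi')-e(\pi)]\le\langle\mathcal P\pi'-\mathcal P\pi,\pi'\rangle. \tag{6}$$

*Proof.* (a) The mark (1) is linear in each $x_j$. The vector $R_j$ is linear in each $y_l$ with $l\ne j$, and $r_jf(R_j/r_j)$ is convex in $R_j$ when $f$ is convex. Replace the inputs one at a time.

(b) The first two claims hold because $\Lambda$ is convex. For $\epsilon>0$, the second derivative of $x\mapsto\int\Lambda(\epsilon+y\cdot x)\,d(\nu'-\nu)$ in direction $v$ is
$$\int\frac{(y\cdot v)^2}{\epsilon+y\cdot x}\,d(\nu'-\nu).$$
It is non-negative because the integrand is convex in $y$. Integrate the resulting convex function against $\pi'-\pi$ and let $\epsilon\to0$.

(c) With $x=R_j/r_j$ we have $\Lambda(R)=r_j\Lambda(y_j\cdot x)+(y_j\cdot x)\Lambda(r_j)$. The last term is linear in $y_j$, so it integrates to zero against $\nu'-\nu$. Along segments $\nu_s$ and $\pi_s$, therefore,
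$$\frac{d}{ds}\psi(\nu_s)=\bar d\,\langle\nu'-\nu,\mathcal V\nu_s\rangle,\qquad \frac d{ds}e(\pi_s)=k\langle\mathcal P\pi_s,\pi'-\pi\rangle, \tag{7}$$
where the second identity uses the symmetry of $\omega$. For comparable endpoints, both derivatives are non-decreasing by (a) and (b). This gives (5), and also $\langle\mathcal P\pi,\pi'-\pi\rangle\le[e(\pi')-e(\pi)]/k$, which is equivalent to (6). □

**Lemma 2.** The maximum (4) exists, and $\Phi$ is convex and Lipschitz. If $\Phi$ is differentiable at $t\in(0,1)$, all maximisers have the same value of $e(\pi)$.

*Proof.* Suppose $\pi$ is comparable with $T_t\pi$. Then (5) and (6) with $\pi'=T_t\pi$ give $\mathcal B_t(T_t\pi)\ge\mathcal B_t(\pi)$. The iterates are monotone and converge to a fixed point whose value is at least $\mathcal B_t(\pi)$. Taking $\pi=\delta_{\mathbf 1}$ shows that the compact set of fixed points is non-empty.

The map $T_t$ increases with $t$, so a fixed point of any $T_s$ is comparable with its image under $T_t$. Hence $\Phi(t)$ is the supremum of $\mathcal B_t(\pi)$ over the fixed points of all $T_s$, $s\in[0,1]$, a set that does not depend on $t$. By (7), each function $t\mapsto\mathcal B_t(\pi)$ is convex, with a uniformly bounded derivative. At a fixed point of $T_t$ that derivative is $\bar d\,[e(\pi)-\kappa]/k$. For a maximiser it must equal $\Phi'(t)$. □

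Until the end of the proof of Theorem 1, fix $t\in(0,1)$ at which $\Phi$ is differentiable. Fix a maximiser $\pi^*$, and put $\nu^*=\mathcal P\pi^*$ and $e^*=e(\pi^*)$.

For an integer $w$, consider the following recursion on profiles $(\pi_u)_{u\in\mathbb Z}$:

$$\bar\pi_u=\frac1w\sum_{j=0}^{w-1}\pi_{u+j},\qquad \nu_u=\begin{cases}\mathcal P\bar\pi_u,&u\ge1,\\ \nu^*,&u\le0,\end{cases}$$
$$\mu_u=(1-t)\delta_{\mathbf 1}+\frac tw\sum_{j=0}^{w-1}\nu_{u-j},\qquad \pi_u\leftarrow\mathcal V\mu_u. \tag{8}$$

**Lemma 3.** Started from $\pi^\top$, the iterates of (8) dominate $\pi^*$ and decrease to a profile dominated by a law $\pi_w^+$. Started from $\delta_{\mathbf 1}$, they are dominated by $\pi^*$ and increase to a profile that dominates a law $\pi_w^-$. These laws satisfy $e(\pi_w^\pm)\to e^*$ as $w\to\infty$.

*Proof.* The constant profile $\pi^*$ is fixed by (8). By Lemma 1(a) and induction, the iterates from $\pi^\top$ decrease, dominate $\pi^*$, and are non-decreasing in $u$. Their limit $(\pi_u)$ is fixed by (8), equals $\pi^*$ for $u\le0$, and increases as $u\to\infty$ to a fixed point $\pi_w^+$ of $T_t$.

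Summing (5) along $\mu_0,\mu_1,\dots$ gives
$$\psi(\mu_\infty)-\psi(\mu_0)\ge\bar d\sum_{u\ge0}\langle\mu_{u+1}-\mu_u,\pi_u\rangle=t\bar d\sum_{u\ge0}\langle\nu_{u+1}-\nu_u,\bar\pi_u\rangle .$$
All terms have one sign, which justifies the rearrangement. Summing (6) along $\pi^*,\bar\pi_1,\bar\pi_2,\dots$ gives
$$(1-1/k)\,[e(\pi_w^+)-e^*]\le\sum_{u\ge0}\langle\nu_{u+1}-\nu_u,\bar\pi_{u+1}\rangle .$$
Since $\bar\pi_{u+1}-\bar\pi_u=(\pi_{u+w}-\pi_u)/w$, Lemma 1(b) yields
$$\mathcal B_t(\pi_w^+)-\mathcal B_t(\pi^*)\ge-\frac{t\bar d}w\sum_{u\ge0}\langle\nu_{u+1}-\nu_u,\pi_{u+w}-\pi_u\rangle\ge-\frac{\bar d}w\,\big|\langle\mathcal P\pi_w^+-\nu^*,\pi^\top-\delta_{\mathbf 1}\rangle\big| .$$
The right-hand side is $O(1/w)$. Every limit point of $\pi_w^+$ is therefore a maximiser, and Lemma 2 applies.

From $\delta_{\mathbf 1}$ the profile is non-increasing in $u$. Inequalities (5) and (6) hold in either direction, and both arguments of the last sum change sign, so the same bound holds. □

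### A.2. Rings

Fix $L>w$. A *ring* consists of groups $u\in\mathbb Z/L\mathbb Z$, each with $n$ independent units. Three kinds of observation can be placed at position $u$.

* A *local link* takes its $k$ stubs from group $u$.
* A *spread link* takes each stub from an independent uniform group among $u,\dots,u+w-1$.
* A *loop* draws $(c,y)$ from $q(c)y(c)\nu^*(dy)$ and takes a free stub of color $c$ from a uniform group among $u,\dots,u+w-1$. It reveals the stub and the mark $y$.

In every ring below, the expected number of stubs taken from a group is at most $t\bar dn+O(1)$. Outside an event of probability $\exp(-n^{1/4})$, the numbers of all stubs and of free stubs, of each color in each group, are then within $n^{2/3}$ of their means. These means are of order $n$ and proportional to $q$. The exceptional event affects none of our estimates, and we ignore it. In particular, the order in which observations are added is immaterial. Limits in $n$ are taken with $L$ and $w$ fixed.

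Let $\mathcal F$ denote the data. For a tuple $i$ of stubs put $\ell_i=\omega(\sigma_{i_1},\dots,\sigma_{i_k})/\prod_jq(\sigma_{i_j})$. For a single stub put $X_i(c)=\mathbb P(\sigma_i=c\mid\mathcal F)/q(c)$. Let $\kappa^*=\int\sum_cq(c)\Lambda(y(c))\,d\nu^*$.

**Lemma 4.** Adding a link or a loop reduces $\mathbb H(\boldsymbol\sigma\mid\mathcal F)$ by, respectively,
$$\kappa-\mathbb E\Lambda\big(\mathbb E[\ell_i\mid\mathcal F,i]\big)+o(1)\qquad\text{and}\qquad\kappa^*-\mathbb E\Lambda(y\cdot X_i)+o(1). \tag{9}$$
Here the stubs are independent uniform free stubs of the groups concerned, and $y\sim\nu^*$ is independent. For $L$ links added together, the first formula holds with $L\kappa$ in place of $\kappa$ and the product of their $\ell_i$ in place of $\ell_i$. The errors are uniform over the rings considered.

*Proof.* Let $g$ be the density of the new observation given $\boldsymbol\sigma$ and $\mathcal F$, relative to the stated reference law. The reduction is the conditional mutual information $\mathbb E\Lambda(g)-\mathbb E\Lambda(\mathbb E[g\mid\mathcal F,i,y])$. Free stubs have color frequencies $q+o(1)$. Hence $g$ is bounded and differs from $\ell_i$, or from $y(\sigma_i)$, by $o(1)$, except on tuples with repeated stubs, which have mass $O(1/n)$. The same argument applies to $L$ links. □

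**Lemma 5.** The ring with $N$ spread links at each position has posterior entropy $L\,\mathbb H(\boldsymbol\sigma\mid G_t)+o(n)$.

*Proof.* The ring with $N$ local links at each position consists of $L$ independent copies of $G_t$. We exchange local for spread links in $N$ rounds, one link per position in each round.

Fix $\epsilon>0$. A *round of pins* reveals the location and color of one uniform stub in each group. Add $s$ rounds of pins, with $s$ uniform on $\{0,\dots,\lfloor\epsilon n\rfloor\}$. This changes the entropies by $O(\epsilon Ln)$.

Let $\mathcal F_s$ be the data with $s$ rounds of pins and with $j$ spread and $N-j-1$ local links at each position. Its law is invariant under rotation of the ring. It suffices to show that $L$ further local links and $L$ further spread links reduce the entropy by the same amount up to $o(1)$, on average over $s$ and uniformly in $j$.

*Step 1: factorisation.* Let $g(s)$ be the sum over groups of the conditional entropy of the color of a fresh uniform stub, given $\mathcal F_s$ and its location. The function $g$ is bounded and non-increasing, so
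$$\text{the average over $s$ of }\ g(s)-g(s+b)\ \text{ is }\ O\big(b/(\epsilon n)\big). \tag{10}$$
Any $b$ independent uniform stubs from prescribed groups can be taken from $b$ different rounds of pins. By the chain rule, the expected divergence of their joint posterior from the product of its marginals is at most $b\,[g(s)-g(s+b)]$. For fixed $b$ this is $o(1)$ on average. The same holds for free stubs, which form a positive fraction of all stubs.

*Step 2: concentration of log probabilities.* Fix a group $u$, a mark $y$, and a small $\zeta>0$. A *test* reports a uniform stub $i$ of group $u$ and a bit. The bit is $1$ with probability $\zeta y(\sigma_i)$ if $i$ is free, and is $0$ otherwise. Let $D$ be the list of shapes, links and pins, with or without at most $n$ tests. We claim that $-\log\mathbb P(D)$ is within $o(n)$ of a constant whp, uniformly in $j$ and $s$.

First, every function of $D$ that is 1-Lipschitz in Hamming distance has variance $O(n)$. To see this, expose the colored units, then the links, then the pins and tests. Changing one item changes the pools of available stubs by $\Delta$ elements, where $\mathbb E\Delta^2=O(1)$. Couple the later draws by using the same colors and groups, and the same stub whenever possible. The discrepancy between the pools does not grow, so each later entry differs with probability $O(\Delta/n)$. The martingale increments thus have bounded second moments.

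Now let $a$ be the $n^{-1/10}$-quantile of $-\log\mathbb P(D)$. The set $A$ of lists with probability at least $\mathrm e^{-a}$ has at most $\mathrm e^a$ elements and probability at least $n^{-1/10}$. By the variance bound, $D$ is whp within distance $n^{2/3}$ of $A$. Whp all entries of $D$ lie in a set of polynomial size, so $D$ lies whp in a set of $\exp\{a+O(n^{2/3}\log n)\}$ lists. Hence $a\le-\log\mathbb P(D)\le a+n^{3/4}$ whp.

*Step 3: concentration of marginals.* Add $b=\lfloor\delta n\rfloor$ tests to $\mathcal F_s$, where $0<\delta<1$. By Step 2, their negative log probability given $\mathcal F_s$ is concentrated up to $o(n)$. So is the part due to their locations, which is $b$ times the logarithm of the number of stubs in group $u$.

The part due to the bits is $\sum_{l<b}Q_l+O_P(\sqrt n)$, by a martingale bound. Here $Q_l$ is the average over the stubs $i$ of group $u$ of $1_{i\text{ free}}H_2(\zeta\,y\cdot X_i)$, computed after $l$ tests, and $H_2$ is the binary entropy. Thus the bounded variable $b^{-1}\sum_lQ_l$ concentrates in $L^1$.

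The tests can be simulated from $b$ further rounds of pins. By (10) and Pinsker's inequality, $\mathbb E|Q_l-Q_0|$ is therefore small on average over $s$ when $\delta/\epsilon$ is small. Letting $n\to\infty$ and then $\delta\to0$ shows that $\mathbb E|Q_0-\mathbb EQ_0|\to0$ on average over $s$.

For bounded $z$ we have $H_2(\zeta z)/\zeta=-\Lambda(z)+z(1-\log\zeta)+O(\zeta)$. The average of $X_i$ over the free stubs of a group tends to $\mathbf 1$. Letting $\zeta\to0$, we conclude that
$$A_u(y)=\text{average of $\Lambda(y\cdot X_i)$ over the free stubs $i$ of group $u$}$$
concentrates around its mean. By rotation invariance that mean does not depend on $u$. By equicontinuity in $y$, $\mathbb E\sup_y|A_u(y)-A_{u'}(y)|\to0$ on average over $s$, for all $u,u'$.

*Step 4: conclusion.* By Lemma 4 and Step 1, $L$ further links reduce the entropy by $L\kappa-\mathbb E\Lambda(\prod_{a=1}^Lz_a)+o(1)$. Here $z_a=\sum_c\omega(c)\prod_{l}X_{i_{a,l}}(c_l)$ is computed from the stubs of link $a$. Given $\mathcal F_s$, the $z_a$ are independent with means tending to one, so this equals $L\kappa-\sum_a\mathbb E\Lambda(z_a)+o(1)$.

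Given all but one stub of link $a$, the conditional mean of $\Lambda(z_a)$ is $A_u(y)$ for a mark $y$, where $u$ is the group of the remaining stub. By Step 3, changing that group changes $\mathbb E\Lambda(z_a)$ by $o(1)$. Local and spread links therefore give the same reduction. Sum over the $N$ rounds and let $\epsilon\to0$. □

**Lemma 6.** Consider a ring whose spread links and loops at position $u$ take $(s_u+o(1))\bar dn$ and $(s_u'+o(1))\bar dn$ stubs, with $s_u+s'_u\le t$. Let $\pi_u^{-}$ and $\pi_u^{+}$ be the results of $r$ iterations, from $\delta_{\mathbf 1}$ and from $\pi^\top$, of
$$\pi_u\leftarrow\mathcal V\Big(\frac1w\sum_{j=0}^{w-1}\big[s_{u-j}\mathcal P\bar\pi_{u-j}+s'_{u-j}\nu^*+(1-s_{u-j}-s'_{u-j})\delta_{\mathbf 1}\big]\Big). \tag{11}$$
For a further spread link at $u$, the expectation in (9) lies between $e(\bar\pi_u^-)$ and $e(\bar\pi_u^+)$, up to $o(1)$. For a further loop it lies between $\langle\nu^*,\bar\pi_u^-\rangle$ and $\langle\nu^*,\bar\pi_u^+\rangle$, up to $o(1)$.

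*Proof.* Explore $r$ generations of units from each chosen free stub. Sampling without replacement affects a bounded exploration by $o(1)$ in total variation. The explored parts therefore converge to independent branching processes. In these, the unit containing a given stub is size-biased. Each of its other stubs is free, in a link, or in a loop, with the probabilities in (11) and independently of its color. The other colors of a link follow $\omega$ given the known one.

On such a tree, a message with law $\pi$ has law $x(c)\pi(dx)$ given color $c$. Bayes' rule at a link gives the mark (1), and at a unit it gives (2). If we condition only on the observed explored trees, the root messages are thus asymptotically independent with laws $\pi_u^-$.

Suppose instead that we condition on $\mathcal F$ and on the colors of all unexplored units. The posterior weight of a coloring is proportional to
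$$\prod_{\rm units}\mathbb P(\sigma\mid S)\prod_{\rm links}\omega(\sigma_{i_1},\dots,\sigma_{i_k})\prod_{\rm loops}q(\sigma_i)y(\sigma_i)\prod_{u,c}\frac{F_{u,c}!}{M_{u,c}!},$$
where $M_{u,c}$ and $F_{u,c}$ count all stubs and free stubs of color $c$ in group $u$. Under a bounded number of color changes, the last product acts, up to $1+o(1)$, as a factor $1/q(\sigma_i)$ for each taken stub and a constant for each free stub. These are the weights on the trees with boundary colors revealed. The root messages are thus asymptotically independent with laws $\pi_u^+$.

The first conditioning is coarser than $(\mathcal F,i)$ and the second is finer. Jensen's inequality completes the proof. □

**Proof of Theorem 1.** Start from the ring of Lemma 5, with positions numbered $1,\dots,L$. Replace each link by $k$ loops, beginning with positions $L-w+1,\dots,L$. By Lemma 4, these first replacements change the entropy by $O(wn)$.

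During all later replacements, $s_u+s_u'=t$ at every position, and $s_u=0$ at the $w$ positions just treated. By induction, the upper iterates of (11) are dominated by the upper iterates of (8). Indeed, the latter dominate $\pi^*$, so replacing $\mathcal P\bar\pi_u$ by $\nu^*$ can only lower them. Likewise the lower iterates of (11) dominate those of (8).

Apply Lemma 6, let $r\to\infty$, and use Lemmas 1(b) and 3. Both expectations in (9) then lie in $[e(\pi_w^-),e(\pi_w^+)]$, up to $o(1)$. The error is uniform over the replacements, since from any sequence of rings we can extract a subsequence along which $s_u$ and $s'_u$ converge. Each later replacement therefore raises the entropy by
$$(\kappa-e^*)-k(\kappa^*-e^*)+O(\eta_w)+o(1),\qquad \eta_w=e(\pi_w^+)-e(\pi_w^-).$$

The final ring has only loops. Add them evenly across positions, starting from none. When a fraction $s$ of the stubs is taken, both bounds in Lemma 6 equal $\langle\nu^*,\mathcal V(s\nu^*+(1-s)\delta_{\mathbf 1})\rangle$. Since $\psi(\delta_{\mathbf 1})=0$ and $\langle\delta_{\mathbf 1},\cdot\rangle=0$, Lemma 4 and (7) show that the final entropy is
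$$Ln\big[\mathbb H(\sigma\mid S)-t\bar d\kappa^*+\psi\big(t\nu^*+(1-t)\delta_{\mathbf 1}\big)\big]+o(n).$$
Subtracting the changes gives
$$\limsup_n\big|n^{-1}\mathbb H(\boldsymbol\sigma\mid G_t)-\mathcal B_t(\pi^*)\big|\le C\,(w/L+\eta_w),$$
with $C$ independent of $w$ and $L$. Let $L\to\infty$ and then $w\to\infty$.

This proves the theorem wherever $\Phi$ is differentiable. Such $t$ are dense, $\Phi$ is continuous, and each link changes the entropy by $O(1)$. The theorem follows for all $t<1$. □

### A.3. From networks to pairings

We use the following *comparison principle*. Let $(A,B)$ and $(A',B')$ be coupled so that, whp, they differ by $O(n^{1-\eta})$ insertions and deletions of entries with polynomially many values, for some $\eta>0$. Suppose that the logarithm of the number of possible values of $A$ given $B$ is $O(n)$ in $L^2$, and likewise for $A'$ given $B'$. Then
$$\mathbb H(A\mid B)=\mathbb H(A'\mid B')+o(n).$$
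Indeed, the list of differences, or a failure symbol, has entropy $o(n)$. Given the list the two conditional entropies agree, and the failure event contributes $o(n)$.

**Lemma 7.** Suppose that each color occurs in only one tuple in the support of $\omega$, up to order. Consider an exchangeable list of colored units with $O(n)$ stubs in $L^2$. Suppose that whp it has at most $\log^2n$ stubs per unit and differs, as a multiset, in at most $n^{3/5}$ elements from $\lfloor\gamma n\rfloor$ independent units. Partition all its stubs uniformly into links with admissible colors, listed and ordered at random. Then the posterior entropy of the colors is $\gamma n\Phi(1)+o(n)$.

*Proof.* Keep only the first $\lfloor t\gamma\bar dn/k\rfloor$ links. Given these, the other links depend on $\boldsymbol\sigma$ only through the colors of the remaining stubs. Dropping them therefore changes the entropy by $O((1-t)n)+o(n)$.

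Compare the kept data with the colored pairing on $\lfloor\gamma n\rfloor$ units. The two lists of units are exchangeable and have nearly the same composition, and so are the two lists of link colors. They can be coupled to agree whp apart from $O(n^{2/3})$ entries. Couple the choices of stubs as in Step 2 of Lemma 5. Then whp only $O(n^{3/4})$ links differ. Apply the comparison principle and Theorem 1, and let $t\uparrow1$. □

Let $\mathcal H_\lambda$ be the multiset consisting of $Z$ and an independent Poisson$(\lambda n/k)$ number of uniform $k$-tuples of nodes, with order ignored. In each regime we prove that, for some $\eta>0$ and a coupling with the same $Z$,

$$\mathcal H(Y)\text{ and }\mathcal H_\lambda\text{ differ whp in at most }n^{1-\eta}\text{ elements}, \tag{12}$$

$$\mathbb H(Z\mid\mathcal H_\lambda)=nh(\lambda)+o(n). \tag{13}$$

**Proof of Theorem 2.** The Bernoulli and Poisson edges can be coupled to differ in $O(1)$ places on average, which gives (12). By the comparison principle it remains to prove (13).

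Every edge of a core lies on a cycle of length at most $m$. The expected number of such cycles that use an edge outside $Z$ is $O(1)$. Revealing the cores therefore costs $o(n)$ entropy.

Order the cores, their nodes, and the stubs at each node at random. These orders carry no information about $Z$, and by label invariance neither do the node labels. The colors determine $Z$. Conversely, $Z$ determines the colors, apart from $O_P(1)$ parallel edges.

We claim that, given the colored units, all pairings of $c$-stubs with $\bar c$-stubs are equally likely. For color $0$ this is the usual property of the Poisson multigraph.

A non-zero color specifies the rooted graphs on the near and far sides of a bridge. The near side of a stub consists of its core together with the far sides of the other non-zero stubs of that unit. By induction on the size of the far side, every admissible pairing reproduces the specified far sides. All admissible pairings thus produce within-neighborhood graphs with the same numbers of components of each isomorphism type. These graphs are equally likely by label invariance, which proves the claim.

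Whp no unit has more than $\log n$ stubs, and there are only polylogarithmically many colored units of that size. The count of each deviates from $\gamma n$ times its probability by $O(\sqrt n)$ in mean. Lemma 7 now gives (13). □

**Lemma 8.** Let $F$ and $F'$ be graphs on $v$ nodes with degrees below $m$, and relabel $F'$ uniformly. Let $r$ be the number of edges in a spanning forest of $F\cap F'$. Then $\mathbb E\,b^r\le\exp(\mathrm e^2m^2b)$ for $b\ge1$.

*Proof.* A forest in $F$ with $j$ edges and $l\le2j$ non-isolated nodes has at most $v^{l-j}m^j$ embeddings in $F'$. Since $v!/(v-l)!\ge(v/\mathrm e)^l$, it lies in the relabeled $F'$ with probability at most $(\mathrm e^2m/v)^j$. Summing over forests gives $\mathbb E\,b^r\le(1+\mathrm e^2mb/v)^{mv}$. □

A connected graph on $l\le m$ nodes, other than $K_m$, has at most $(m/2-1/m)(l-1)$ edges. Let $B$ be the event that every component of $F\cap F'$ is such a graph. In Regime II, Lemma 8 with $b=p^{-(m/2-1/m)}=O(n^{1-2/m^2})$ gives
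$$\mathbb E\big[1_B\,p^{-|E(F\cap F')|}\big]\le\mathrm e^{o(n)}. \tag{14}$$

**Proof of Theorem 3.** We first show that only the cliques of $Y$ matter. Let $K$ list the numbers of neighborhoods of each size and isomorphism type. Its entropy is $O(\log n)$.

Under a second law $\mathbb Q$, let $(K,Z)$ be as before, and let $Y$ be the union of the cliques in $Z$ and an independent $G(n,p)$. Given $K$ and $Y$, the $\mathbb Q$-posterior of $Z$ is uniform on the sets of $|Z|$ disjoint $m$-cliques. It depends on $Y$ only through $\mathcal H(Y)$.

Given $K$ and $Z$, let $F$ be the graph formed by the other neighborhoods. It is uniformly relabeled on the nodes not covered by $Z$. The likelihood ratio $d\mathbb P/d\mathbb Q$ is at most $(1-p)^{-mn}\,\mathbb E_F[1_{F\subseteq Y}\,p^{-|E(F)|}]$. By (14), its second moment under $\mathbb Q$ is $\mathrm e^{o(n)}$. The divergence of $\mathbb P$ from $\mathbb Q$ is therefore $o(n)$, and the chain rule gives
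$$\mathbb H(Z\mid Y,K)\ge-\mathbb E\log\mathbb Q(Z\mid\mathcal H(Y),K)-o(n)\ge\mathbb H(Z\mid\mathcal H(Y),K)-o(n).$$
Hence $\mathbb H(Z\mid Y)=\mathbb H(Z\mid\mathcal H(Y))+o(n)$.

For (12) we use the coupling theorem of Riordan (2022) and Heckel (2021), in the form stated by Heckel et al. (2024). For $m\ge3$ there are $\epsilon,\delta>0$ with the following property. If $p\le n^{-2/m+\epsilon}$, then $G(n,p)$ can be coupled with the binomial $m$-uniform hypergraph of density $(1-n^{-\delta})p^{m(m-1)/2}$ so that whp every hyperedge is a clique.

Generate the between-neighborhood edges from this $G(n,p)$. Its number of $m$-cliques has variance $O(n)$, as does the number of hyperedges. So whp all but $n^{1-\eta}$ of its cliques are hyperedges, for a small $\eta>0$.

Next consider cliques of $Y$ or of $G(n,p)$ that meet exactly $l$ neighborhoods, with $1<l<m$. Each has at least $(l-1)(2m-l)/2$ between-neighborhood edges, so their expected number is $O(n^{1-(l-1)(m-l)/m})$. Cliques of $Y$ inside one neighborhood belong to $Z$, and $G(n,p)$ has $o(1)$ such cliques on average. The Poisson tuples have intensity $p^{m(m-1)/2}$ per $m$-set, so they can be coupled with the hypergraph up to $n^{1-\eta}$ differences. Decreasing $\eta$ gives (12).

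In $\mathcal H_\lambda$, color the members of $Z$ by $1$ and the other tuples by $0$. Given the colored stubs at each node, the monochromatic links are uniformly distributed. Whp no element is repeated, so the colors are equivalent to $Z$. The unit counts concentrate as in the proof of Theorem 2. Lemma 7 with $\gamma=1$ gives (13), and the comparison principle completes the proof. □

### A.4. Thresholds

**Proof of Theorem 4.** Adding independent tuples turns $\mathcal H_\lambda$ into $\mathcal H_{\lambda'}$ for $\lambda'>\lambda$. By (13), $h$ is non-decreasing. Hence $h=0$ below $\lambda_c$ and $h>0$ above it.

(a) Choose $\lambda'\in(\lambda,\lambda_c)$. By (13) and Markov's inequality, there are lists $\mathcal L(\mathcal H)$ of size $\mathrm e^{o(n)}$ such that $Z\in\mathcal L(\mathcal H_{\lambda'})$ whp.

Add a Poisson$((\lambda'-\lambda)n/k)$ number of uniform tuples to $\mathcal H(Y)$. Form the union of the lists $\mathcal L(\mathcal H)$ over all $\mathcal H$ that differ from the result in at most $n^{1-\eta}$ elements. Let $\hat Z$ be a largest member of this union that is contained in $\mathcal H(Y)$.

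By (12), whp the union contains $Z$, so $|\hat Z|\ge|Z|$. Whp it is also contained in a family $\mathcal L^*$ of size $\mathrm e^{o(n)}$ that is determined by $\mathcal H_{\lambda'}$, namely the union of the lists within distance $2n^{1-\eta}$ of $\mathcal H_{\lambda'}$.

Given $Z$ and $\mathcal H_{\lambda'}$, each Poisson tuple belongs to $\mathcal H_\lambda$ independently with probability $\lambda/\lambda'$. Whp at most $\log n$ tuples are repeated. Fix $\epsilon>0$ and $z\in\mathcal L^*$ with $|z\setminus Z|\ge\epsilon n$. The probability that all but $n^{1-\eta}$ elements of $z$ lie in $\mathcal H_\lambda$ is at most $\mathrm e^{-cn}$, for some $c>0$. A union bound gives $|\hat Z\setminus Z|<\epsilon n$ whp. Since $|\hat Z|\ge|Z|$, the same bound holds for $|Z\setminus\hat Z|$.

(b) We may assume $\hat Z\subseteq\mathcal H(Y)$. Bound $\mathbb H(Z\mid Y)$ by the sum of the binary entropies of the errors, and use concavity:
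$$\mathbb H(Z\mid Y)\le\mathbb E|\mathcal H(Y)|\;H_2\big(\mathbb E|\hat Z\triangle Z|\,/\,\mathbb E|\mathcal H(Y)|\big).$$
Since $\mathbb E|\mathcal H(Y)|$ is of order $n$ and $h(\lambda)>0$, the claim follows from Theorems 2 and 3.

(c) Let $M(Y)$ be the number of $K_m$-factors of $Y$, and let $\mathbb Q$ be the law of $G(n,p)$. The posterior is uniform on the factors, and $d\mathbb P/d\mathbb Q=M/\mathbb E_{\mathbb Q}M$. Non-negativity of the divergence and Stirling's formula give
$$\mathbb H(Z\mid Y)=\mathbb E\log M\ge\log\mathbb E_{\mathbb Q}M=\frac nm\,(\log\lambda-m+1)+o(n).$$
Hence $\lambda_c\le\mathrm e^{m-1}$.

Now count the factors that differ from $Z$ in exactly $j=\beta n/m$ cliques. There are $\binom{n/m}j$ choices of the cliques to be removed and $(jm)!/(m!^j\,j!)$ partitions of their nodes. By (14), reuse of planted edges contributes a factor $\mathrm e^{o(n)}$. The expected number of such factors is therefore at most $\exp\{(n/m)\beta f(\beta)+o(n)\}$, where
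$$f(\beta)=-\frac{(1-\beta)\log(1-\beta)}\beta+(m-2)\log\beta+\log\lambda-(m-1).$$
With $x=1-\beta$, the first two terms are at most $x(3-m-\log x)\le\mathrm e^{2-m}$. If $\lambda<\mathrm e^{m-1}-\mathrm e$, then $\log\lambda<m-1-\mathrm e^{2-m}$, so $f$ is bounded away from zero and negative. Whp every factor then differs from $Z$ in $o(n)$ cliques, and (b) gives $\lambda_c\ge\mathrm e^{m-1}-\mathrm e$.

Finally, suppose that at some $\lambda>\lambda_c$ an estimated partition contains five sixths of $Z$ whp. Adding independent edges to $Y$ increases $\lambda$, so the same is possible at every smaller value. We may thus assume $\lambda_c<\lambda\le1.1\,\mathrm e^{m-1}$.

The first term of $f$ is at most one, so $f(\beta)\le1+\log1.1-\log3<0$ for $\beta\le1/3$. Choose a factor of $Y$ that shares five sixths of its cliques with the estimate. Whp one exists, and it shares two thirds of its cliques with $Z$. It therefore differs from $Z$ in $o(n)$ cliques, which contradicts (b). □
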